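# The Cost of Recovering from Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample distorted by selection can often be corrected with external data, and graphical conditions tell us which variables those data should cover. They do not tell us how many external records are needed. In this paper, we answer that question for every fully measured causal diagram and every conditional query that these conditions cover. When variables take $k$ values and biased data are plentiful, the minimax number of unbiased records is $k^{\rho+o(1)}$, where $\rho$ is computed from the diagram by linear programming. It is the largest flow that common sources can send to each of three places: a single mechanism, the causes of selection, and the query. The exponent need not be an integer, and it is the same for every admissible choice of external variables. Finally, we determine the exponent for the effect of a binary treatment under selection-backdoor adjustment.

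## Introduction

Large studies are usually assembled from units that chose, or were chosen, to take part. A biobank of volunteers can record many variables on a great many people, while a properly drawn survey of the same population is expensive and small. The analyst hopes that the small sample can correct the large one.

Bareinboim, Tian, and Pearl (2014), henceforth BTP, gave conditions under which this is possible. They use a causal diagram with a node $S$, where $S=1$ marks inclusion in the study. Their Theorem 1 states that $P(\mathbf v\mid S=1)$ determines $P(y\mid\mathbf x)$ exactly when the d-separation $(Y\perp\!\!\!\perp S\mid\mathbf X)$ holds. When it fails but $(Y\perp\!\!\!\perp S\mid\mathbf X,\mathbf C)$ holds, their Theorem 2 gives

$$P(y\mid\mathbf x)=\sum_{\mathbf c}P(y\mid\mathbf x,\mathbf c,S=1)\,P(\mathbf c\mid\mathbf x),\tag{1}$$

with the last factor supplied by external data.

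Eq. (1) treats the external distribution as known, although in practice it is the scarce resource. If the correction needs as many unbiased records as a new study would, little has been gained. One might expect the required number to be the size of some table, such as that of the separator, the query, or a distorted mechanism. The diagram in Fig. 1 shows otherwise.

| Node | Parents | Number of values |
|---|---|---|
| $Z_1,Z_2,Z_3$ | none | $k$ each |
| $W_j$, $j=1,2,3$ | the two $Z_l$ with $l\ne j$ | $k$ each |
| $Y$ | $Z_1,W_1$ | $k^2$ |
| $S$ | $Z_2,W_2,Y$ | 2 |

*Figure 1: A diagram, listed by parent sets. The query is $P(y\mid z_3,w_3)$.*

The query, the mechanism of $Y$, and the selection mechanism each have $k^4$ entries. Every table over the measured variables has a size that is an integer power of $k$. Yet the number of unbiased records needed is $k^{7/2+o(1)}$ (Corollary 2).

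### Related work and Our contributions

Three lines of work bear on this problem.

The first concerns identification. The conditions of BTP have been developed into algorithms and adjustment criteria for causal effects (Bareinboim and Tian 2015; Correa, Tian, and Bareinboim 2018; 2019). Other work treats generic parameters (Evans and Didelez 2015), ancestral graphs (Chen and Mooij 2026), and restricted distribution classes (Qiu et al. 2026). These criteria decide whether the available distributions determine the query.

The second concerns finite samples. Cortes et al. (2008) bound the error caused by estimating selection weights, and Dasgupta (1997) bounds the cost of learning a Bayesian network. Closest to our question, Jalaldoust and Bareinboim (2025) combine a large source sample with a small target sample through a causal diagram. Their upper bounds charge a full table for each mechanism that cannot be transported. We know of no published work giving matching bounds for arbitrary diagrams and queries under selection.

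The third concerns *treks*, which are tuples of directed paths with a common source. In linear models, two-sided treks determine the ranks of covariance matrices (Sullivant, Talaska, and Draisma 2010). Treks with more sides determine the vanishing of cumulant determinants, and Menger's theorem fails for them (Robeva and Seby 2021). We will see that their fractional packings govern our nonparametric problem.

We address three problems:

1. **Without external data:** Which mechanisms can bias $P(\mathbf y\mid\mathbf x)$ while leaving the biased distribution unchanged?
2. **With external data:** How many unbiased records are necessary and sufficient to recover $P(\mathbf y\mid\mathbf x)$?
3. **For causal effects:** How many are necessary and sufficient to recover $P(\mathbf y\mid do(x))$?

The main technical step is a decoupling theorem for random functions on product spaces (Theorem 3 in the Appendix).

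## Recovery without External Data

Let $G_s$ be a directed acyclic graph on $\mathbf V=\{V_1,\dots,V_m\}$ and a sink $S$. The biased study measures all of $\mathbf V$, and there are no latent confounders. We write $\mathbf F_i=\{V_i\}\cup\mathbf{Pa}_i$ for the family of $V_i$. The ancestor set $An(\mathbf D)$ includes $\mathbf D$.

The variable $V_i$ takes $\lceil k^{w_i}\rceil$ values, where its *weight* $w_i$ is a fixed positive rational. Weights equal to 1 give the case of $k$ values per variable. A *model* consists of mechanisms $P(v_i\mid\mathbf{pa}_i)$ and selection probabilities $P(S=1\mid\mathbf{pa}_S)\in[\beta,1]$, all unknown. It is *positive* if all its mechanisms are.

We fix $0<\beta\le1/10$ and $0<\varepsilon<1/8$, and let $k\to\infty$. Constants may depend on the diagram, the query, the weights, $\beta$, and $\varepsilon$. The sets $\mathbf X,\mathbf Y\subseteq\mathbf V$ are disjoint, and $\mathbf X$ may be empty.

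**Definition 1 (Cost of recovery).** *The loss of a conditional distribution $\mu$ is*

$$d(\mu,P)=\frac12\sum_{\mathbf x,\mathbf y}\big|P(\mathbf x)\mu(\mathbf y\mid\mathbf x)-P(\mathbf x,\mathbf y)\big|.$$

*Given $\mathbf T\subseteq\mathbf V$, consider possibly randomized estimators that receive $N$ independent records from $P(\mathbf v\mid S=1)$ and $n$ from $P(\mathbf t)$. The cost $n^*(k)$ is the least $n$ such that, for some finite $N$, an estimator has expected loss at most $\varepsilon$ in every positive model.*

Thus biased records are free and unbiased records are counted. We first locate the mechanisms on which the latter must be spent.

**Definition 2 (Exposure).** *$V_i$ is tied to $\mathbf D\subseteq\mathbf V$ if $V_i\in An(\mathbf D)$ and the moral graph of $An(\mathbf D)$ has a path from $\mathbf F_i$ to $\mathbf D$, possibly of length zero, with no node in $\mathbf X$. It is exposed if it is tied both to $\mathbf{Pa}_S$ and to $\mathbf X\cup\mathbf Y$.*

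For instance, consider the query $P(y\mid x)$ in the diagram $S\leftarrow Z\to X\leftarrow W\to Y$ with $X\to Y$. Only $Z$ is exposed. Adding the edge $X\to S$ exposes $W$ and $X$ as well.

**Lemma 1.** *Let $P$ and $P_0$ be models, not necessarily positive, with the same biased distribution. They have the same support, and the following hold on it.*

*(a) The ratio $r=P(\mathbf v)/P_0(\mathbf v)$ is a function of $\mathbf{Pa}_S$ with values in $[\beta^2,\beta^{-2}]$.*

*(b) The ratio $r_i=P(v_i\mid\mathbf{pa}_i)/P_0(v_i\mid\mathbf{pa}_i)$ equals 1 if $V_i\notin An(\mathbf{Pa}_S)$, and always satisfies*

$$r_i=\frac{E_0[r\mid An(V_i)]}{E_0[r\mid An(V_i)\setminus\{V_i\}]}\in[\beta^4,\beta^{-4}].\tag{2}$$

*(c) The hybrid $P^*=P_0\prod_{V_i\text{ exposed}}r_i$ is a probability distribution, and $P^*(\mathbf y\mid\mathbf x)=P(\mathbf y\mid\mathbf x)$.*

*Proof.* The common support and (a) follow from
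$$P(\mathbf v)=P(\mathbf v\mid S=1)\,P(S=1)/P(S=1\mid\mathbf{pa}_S).$$
For an ancestral set $\mathbf A$ we have $E_0[r\mid\mathbf A]=\prod_{V_j\in\mathbf A}r_j$, which gives (2). If $V_i\notin An(\mathbf{Pa}_S)$, then $(V_i\perp\!\!\!\perp S\mid\mathbf{Pa}_i)$, so the biased distribution determines its mechanism.

By induction along a topological order, a network that takes each mechanism from either $P$ or $P_0$ has the common support. Its density with respect to $P_0$ is the corresponding product of the $r_i$.

Now fix $\mathbf D$, and let $\mathbf X'=\mathbf X\cap An(\mathbf D)$. Delete $\mathbf X'$ from the moral graph of $An(\mathbf D)$. Let $\mathbf K$ be the union of the components that meet $\mathbf D$, and $\mathbf K'$ the union of the others. The distribution of $An(\mathbf D)$ factors as $\psi(\mathbf k,\mathbf x')\phi(\mathbf k',\mathbf x')$, where $\psi$ is the product of the mechanisms tied to $\mathbf D$.

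Take $\mathbf D=\mathbf{Pa}_S$. Selection depends only on $(\mathbf k,\mathbf x')$, so $\phi/\sum_{\mathbf k'}\phi=P(\mathbf k'\mid\mathbf x',S=1)$ is the same in both models. Hence $\phi/\phi_0$ is a function of $\mathbf x$. Resetting all mechanisms not tied to $\mathbf{Pa}_S$ to those of $P_0$ therefore preserves the conditional of $\mathbf Y$ given $\mathbf X$.

Next take $\mathbf D=\mathbf X\cup\mathbf Y$. Since $\mathbf Y\subseteq\mathbf K$, this conditional depends only on $\psi$, in any network. So we may also reset the mechanisms not tied to $\mathbf X\cup\mathbf Y$. The result is $P^*$. □

## Cost of Recovery with External Data

An exposed mechanism may have a large table, but only part of it is costly. A distortion matters only if selection can conceal it and the query can reveal it. This suggests measuring how much information the mechanism, the causes of selection, and the query can all share.

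**Definition 3 (Trek capacity).** *Let $\operatorname{cut}(\mathbf J,\mathbf D)$ be the least total weight of a set of nodes that meets every directed path from $\mathbf J$ to $\mathbf D$. Endpoints count, as do paths of length zero. A vector $R\in\mathbb R_{\ge0}^m$ fits $\mathbf D$ if*

$$R(\mathbf J):=\sum_{V_j\in\mathbf J}R_j\le\operatorname{cut}(\mathbf J,\mathbf D)\quad\text{for all }\mathbf J\subseteq\mathbf V.$$

*The trek capacity $\tau(\mathbf D_1,\dots,\mathbf D_p)$ is the largest value of $R(\mathbf V)$ among vectors that fit every $\mathbf D_l$.*

By the max-flow min-cut theorem, $R$ fits $\mathbf D$ exactly when some flow injects $R_j$ at each $V_j$, passes at most $w_j$ through it, and ends in $\mathbf D$. So $\tau$ is the value of a linear program of polynomial size, with one flow for each $\mathbf D_l$. Equivalently, it is the value of a largest fractional packing of $p$-sided treks, each side having its own node capacities.

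Call $\mathbf T$ *admissible* if it contains a set $\mathbf C$ with $\big((\mathbf X\cup\mathbf Y)\setminus\mathbf C\perp\!\!\!\perp S\mid\mathbf C\big)$. This includes the conditions of BTP's Theorem 2 and Corollaries 3 and 5. Every superset of $\mathbf{Pa}_S$ or of $\mathbf X\cup\mathbf Y$ is admissible.

**Theorem 1 (Cost of recovery).** *If no variable is exposed, then $n^*(k)=0$. Otherwise let*

$$\rho=\max_{V_i\text{ exposed}}\tau(\mathbf F_i,\ \mathbf{Pa}_S,\ \mathbf X\cup\mathbf Y).$$

*Then $n^*(k)=\Omega(k^\rho)$ for every $\mathbf T$, and $n^*(k)=k^{\rho+o(1)}$ for every admissible $\mathbf T$.*

The proof is in the Appendix. One consequence for study design is that, once $\mathbf T$ is admissible, measuring further variables externally cannot lower the exponent. Another is that the separation test of BTP is exactly the case of zero cost.

**Corollary 1.** *No variable is exposed if and only if $(\mathbf Y\perp\!\!\!\perp S\mid\mathbf X)$.*

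*Proof.* The separation gives $n^*(k)=0$, so no variable is exposed by Theorem 1. Conversely, if none is exposed, Lemma 1, which holds for every $\beta>0$, shows that the biased distribution determines the query. Apply BTP's Theorem 1 to each member of $\mathbf Y$. □

In the example following Definition 2, with unit weights, $\rho=1$. Adding $X\to S$ raises it to 2, attained at the family of $X$ with unit rates at $Z$ and $W$.

The savings can be arbitrarily large. Take roots $Z_1,\dots,Z_p$ with edges $Z_j\to S$, $Z_j\to Y$, and $Z_j\to X_j\to Y$. Every admissible set has at least $k^p$ configurations, and $P(y\mid\mathbf x)$ is an unrestricted table with $k^{p+1}$ entries. Nevertheless $\rho=1$.

**Corollary 2.** *In Fig. 1, $n^*(k)=k^{7/2+o(1)}$ for every admissible $\mathbf T$.*

*Proof.* $Y$ is exposed, and every other family has weight at most 3. Suppose that $R$ fits the family of $Y$, the set $\mathbf{Pa}_S$, and the query. It vanishes at $W_2$ and $W_3$, which have no path to that family. The three sets give, respectively,

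$$R(Z_2,Z_3,W_1)\le1,\qquad R(Z_1,Z_3,W_1,Y)\le3,\qquad R(Z_1,Z_2,W_1,Y)\le3.$$

Adding these gives $R(\mathbf V)\le7/2$. Rates of $1/2$ at each $Z_j$ and 2 at $Y$ attain the bound. □

Omitting any one of the three sets raises this capacity to 4, so no comparison of them in pairs gives the right answer.

## Cost of Recovering Causal Effects

Now let $X$ be a binary treatment with $P(x\mid\mathbf{pa}_X)\in[\beta,1-\beta]$, and give it weight 0. The query is $P(\mathbf y\mid do(x))$ for a fixed $x$. Its cost is defined as before, with total variation distance as the loss.

Suppose that a set $\mathbf Z$ of nondescendants of $X$ blocks all backdoor paths from $X$ to $\mathbf Y'=\mathbf Y\setminus\mathbf Z$, and that $(\mathbf Y'\perp\!\!\!\perp S\mid X,\mathbf Z)$. Following BTP, we call $\mathbf Z$ a *selection-backdoor set*. It gives

$$P(\mathbf y',\mathbf z\mid do(x))=P(\mathbf y'\mid x,\mathbf z,S=1)\,P(\mathbf z).\tag{3}$$

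Allowing $\mathbf Y$ to include covariates lets the query describe how the effect varies across the population.

Treatment is a noisy function of its parents. A distortion that reaches selection only through treatment must therefore be matched by a distortion of the treatment mechanism. This introduces a fourth set.

**Definition 4 (Causal exposure).** *$V_i\ne X$ is causally exposed if it is an ancestor of $S$ and has a directed path to $\mathbf Y$, possibly of length zero, that avoids $X$. For such a variable let*

$$\rho_i=\begin{cases}\tau(\mathbf F_i,\mathbf{Pa}_S,\mathbf Y)&\text{if some directed path from }V_i\text{ to }S\text{ avoids }X,\\ \tau(\mathbf F_i,\mathbf{Pa}_S,\mathbf Y,\mathbf{Pa}_X)&\text{otherwise.}\end{cases}$$

**Theorem 2 (Cost of causal recovery).** *If no variable is causally exposed, then $n^*(k)=0$. Otherwise let $\rho=\max_i\rho_i$. Then $n^*(k)=\Omega(k^\rho)$ for every $\mathbf T$, and $n^*(k)=k^{\rho+o(1)}$ whenever $\mathbf T$ contains a selection-backdoor set.*

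For example, let roots $Z_1,Z_2$ be parents of both $W$ and $S$, and add $W\to X\to S$, $W\to Y$, and $X\to Y$. Give unit weight to every variable but $X$, and consider $P(y,w,z_1,z_2\mid do(x))$. The first three sets have capacity 2 at $W$. The fourth reduces it to 1, so the cost is $k^{1+o(1)}$.

## Conclusions

We have determined the exponent of the number of unbiased records needed to recover from selection bias. Theorem 1 covers all conditional queries under BTP's conditions for external data, and Theorem 2 covers selection-backdoor effects of a binary treatment. Both exponents can be computed in polynomial time before any data are collected.

The results are worst-case statements at fixed accuracy for fully measured diagrams. We do not bound the number of biased records, and our estimator is not computationally efficient. Latent confounding and the removal of the $k^{o(1)}$ factor remain open.

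## Appendix 1: Lower Bounds

As in BTP's Lemma 1, we distort the population and let selection cancel the distortion. To obtain many independent distortions we use multicast network coding (Ahlswede et al. 2000). The next proof is the algebraic argument of Koetter and Médard (2003).

**Lemma 2.** *Let $\tau=\tau(\mathbf D_1,\dots,\mathbf D_p)$. For large $k$ there is a network on $\mathbf V$, compatible with the diagram, and a uniform variable $H$ with $K=\Omega(k^\tau)$ values that is a function of each $\mathbf D_l$. Each $V_j$ uses at most $k^{w_j}/4^m$ values, or one value if $w_j=0$.*

*Proof.* Take a rational optimal $R$ and a positive integer $e$ such that all $eR_j$ and $ew_j$ are integers. Let $\mathbb F$ be the largest field of characteristic 2 with at most $k^{1/e}/4^m$ elements.

Node $V_j$ draws $eR_j$ fresh uniform symbols from $\mathbb F$. It stores $ew_j$ linear combinations of these and of its parents' stored symbols. Let $H$ be the vector of all $e\tau$ fresh symbols.

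For each $l$, an integral flow routes all fresh symbols to $\mathbf D_l$ through distinct storage positions. Hence some $e\tau\times e\tau$ minor of the linear map from $H$ to $\mathbf D_l$ is a nonzero polynomial in the coefficients. The product of these $p$ polynomials has degree bounded independently of $k$. It is therefore nonzero at some point once $\mathbb F$ is large. □

**Construction for Theorem 1.** Let $V_i$ attain $\rho$, and apply Lemma 2 to its three sets. The set $\mathbf F_i\setminus\mathbf X$ is a clique in both moral graphs of Definition 2. So one of its members, $V_u$, begins both a simple path to $\mathbf{Pa}_S$ and a simple path to $\mathbf Y$, in the respective moral graphs, with no node in $\mathbf X$. Add the following bits to the network.

- $V_i$ draws and stores a fair bit $\chi$, which is copied along directed paths to $\mathbf{Pa}_S$ and to $\mathbf X\cup\mathbf Y$.
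- Each node $V_j$ on either moral path draws and stores a fair bit $s_j$.
- Each edge $V_j-V_l$ of the first path lies in the family of some node of $An(\mathbf{Pa}_S)$. That node stores $s_j\oplus s_l$, which is copied along a directed path to $\mathbf{Pa}_S$. The second path is treated in the same way, with $\mathbf X\cup\mathbf Y$ as destination.

No node stores more than $2m$ bits, so the alphabets suffice. Call this network $P_0$.

The bit $b=\chi\oplus s_u$ is a function of $\mathbf F_i$. By summing along the paths, it is also a function of $\mathbf{Pa}_S$ and of $\mathbf X\cup\mathbf Y$. Flipping all the $s_j$ flips $b$ but changes neither $\mathbf X$ nor $H$. Thus $b$ is fair given $(\mathbf X,H)$.

For a map $\sigma$ from the values of $H$ to $\{\pm1\}$, set

$$r_\sigma=1+\tfrac12\sigma(H)(-1)^b,\qquad P_\sigma=P_0\,r_\sigma,\qquad P_\sigma(S=1\mid\mathbf{pa}_S)=\frac1{2r_\sigma}\in\{\tfrac13,1\}.\tag{4}$$

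Since $\chi$ is independent of $(\mathbf{Pa}_i,H,s_u)$, we have $E_0[r_\sigma\mid\mathbf{Pa}_i]=1$. So $P_\sigma$ is obtained by multiplying the mechanism of $V_i$ by $r_\sigma$, and it is a model. For every $\sigma$ the biased distribution is $P_0$, and $P_\sigma(\mathbf x)=P_0(\mathbf x)$.

**Construction for Theorem 2.** Let $V_i$ attain $\rho$, and apply Lemma 2 to its three or four sets. Let $V_i$ draw a fair bit $\chi$, copied to $\mathbf Y$ along a path avoiding $X$.

If a path from $V_i$ to $S$ avoids $X$, copy $\chi$ along it. Make $X$ an independent fair coin, and use (4) with $b=\chi$.

Otherwise copy $\chi$ to a parent of $X$, let $X=\chi$ with probability $3/4$, and copy $X$ to $\mathbf{Pa}_S$. Use (4) with $b=X$, and factor

$$r_\sigma=r_i\,r_X,\qquad r_i=1+\tfrac14\sigma(H)(-1)^\chi.$$

Both $H$ and $\chi$ are functions of $\mathbf{Pa}_X$, and $E_0[r_\sigma\mid\mathbf{Pa}_X]=r_i$. So $r_X$ is a function of the family of $X$ with conditional mean 1 given its parents. The same is true of $r_i$ for $V_i$. Hence $P_\sigma$ is compatible with the diagram. Its treatment probabilities are at least $\frac14\cdot\frac12\cdot\frac45=\frac1{10}$.

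In both cases the biased distribution is $P_0$, and
$$P_\sigma(\mathbf y\mid do(x))=P_0(\mathbf y\mid do(x))\big(1+\alpha\sigma(H)(-1)^\chi\big)$$
with $\alpha\ge1/4$.

**The bound.** For fixed $N$ and $n$, the expected loss of an estimator is continuous in the model parameters. A guarantee for positive models therefore extends to the models just constructed.

Choose $\sigma$ uniformly. The biased records carry no information about it. Even when $\mathbf T=\mathbf V$, the likelihood of the external records involves at most $n$ of the $K$ signs, so the remaining signs are fair given the data. In each cell whose sign is unseen, the target equals its value under $P_0$ times $1+\alpha$ or $1-\alpha$, with equal probability and $\alpha\ge1/4$. These cells have total mass at least $1-n/K$. The expected loss is thus at least $\frac18(1-n/K)$, which forces

$$n\ge(1-8\varepsilon)K=\Omega(k^\rho).\qquad\square$$

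## Appendix 2: A Decoupling Theorem

The upper bound must handle all mechanisms changing together, in arbitrary nonlinear ways. The result of this section reduces that task to counting on grids. Holzman, Moran, and Shlimovich (2026) use grids to study uniform convergence in product spaces. Our proof draws on the energy increment method (Tao 2006), the chain-rule argument of correlation rounding (Raghavendra and Tan 2012), and Maurey's averaging argument (Pisier 1981).

Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates, and let $\theta$ be independent of $\xi$. All random variables are finitely valued. A *field* is a function $h(\theta,\xi)\in[0,1]$.

Fix an integer $L\ge1$. A *shape* is a vector $a\in\mathbb Z_{\ge0}^m$, with $|a|=\sum_ja_j$. A random *grid* $\Gamma$ of shape $a$ is formed by drawing $L^{a_j}$ independent copies of each $\xi_j$, independently of $\theta$, and taking all combinations. Its $|\Gamma|=L^{|a|}$ points $\Gamma_\nu$ are counted with multiplicity. Define the *description cost*

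$$\kappa_a(h)=\frac1{|\Gamma|}\inf_{\hat h}\Big\{I(\theta;\hat h\mid\Gamma)+E\sum_\nu\big|h(\theta,\Gamma_\nu)-\hat h_\nu\big|\Big\}.$$

Here $I$ is mutual information in nats. The infimum is over *descriptions*, meaning random arrays $\hat h\in[0,1]^{|\Gamma|}$ coupled with $(\theta,\Gamma)$.

We repeatedly use two standard facts. The information that conditionally independent observations carry about a variable is at most the sum of what they carry separately. Also, an average of $M$ independent $[0,1]$-valued variables has expected distance at most $M^{-1/2}$ from its mean.

**Theorem 3 (Decoupling).** *For integers $m,q\ge0$ and $\delta>0$ there is a constant $C=C(m,q,\delta)$ with the following property. For any $L$, $\theta$, $\xi$ and fields $f,g$, some function $\Phi$ of $\theta$ with at most $\exp(CL^{q+m})$ values satisfies*

$$\big|E\operatorname{Cov}(f,g\mid\Phi,\xi)\big|\le\delta+C\sum_{|a|=q}\min\{\kappa_a(f),\kappa_a(g)\}.$$

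In words, if on each shape one of the two fields is cheap to describe, a short summary of $\theta$ accounts for their correlation. The cheap field may differ from shape to shape.

*Proof.* We use induction on $m$. For $m=0$, let $\Phi$ be $f$ rounded to within $\delta$.

Let $m\ge1$ and write $\xi=(z,\xi')$, where $z=\xi_1$. Let $\kappa^*$ be the sum in the statement and $p$ its number of terms. Put $\gamma=\delta/(6(q+2))$. Choose $C'\ge1+1/\gamma$ with $C'\ge C(m-1,t,\gamma)$ for $0\le t\le q$. Then choose an integer $M$ with $C'pM^{-1/2}\le\gamma$.

*Step 1: A stable scheme.* A *scheme of size $s$* consists of functions $\Phi(\theta)$ and $U_0(\theta,z),\dots,U_q(\theta,z)$ such that:

- $\Phi$ has at most $\exp(sL^{q+m})$ values;
- for each $z$, $U_t$ has at most $\exp(sL^{t+m-1})$ values and determines $U_{t-1}$.

Here $U_{-1}$ is constant and $U_{q+1}=\theta$. Put $f_t=E[f\mid\xi,\Phi,U_t]$, and define $g_t$ likewise. The *energy* of the scheme is
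$$\sum_{t=-1}^qE[f_t^2+g_t^2]\in[0,2(q+2)].$$

Let $s_0=1$ and $s_{j+1}=2s_j+C'$. For some $j\le2(q+2)/\gamma^2$, the maximal energies at sizes $s_j$ and $s_{j+1}$ differ by at most $\gamma^2$. Fix a scheme of maximal energy at size $s=s_j$. By orthogonality, any refinement of size $2s+C'$ changes each $f_t$ and $g_t$ by at most $\gamma$ in $L^2$.

We have

$$E\operatorname{Cov}(f,g\mid\Phi,\xi)=\sum_{t=-1}^q\Delta_t,\qquad\Delta_t=E[f_{t+1}g_{t+1}]-E[f_tg_t].\tag{5}$$

Such a refinement changes $\Delta_t$ by at most $4\gamma$. For each $t$ we will construct a refinement in which this increment is small.

*Step 2: Passing to one layer.* Fix $t$, and put $t^+=\max(t,0)$ and $\ell=L^{q-t^+}$. Draw independent copies $z_1,\dots,z_\ell$ of $\xi_1$ and a uniform index $j\in\{1,\dots,\ell\}$. Define

$$O_l=U_{t+1}(\theta,z_l),\qquad\Phi'=(\Phi,O_1,\dots,O_{j-1}),\qquad z=z_j.$$

Once $(j,z_{<j})$ is fixed, $\Phi'$ is a function of $\theta$. Call a value of $(z,\Phi',U_t(\theta,z))$ a *cell*. For $h\in\{f,g\}$, let

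$$h'=E[h\mid z,\xi',\Phi',O_j].$$

Within a cell, $h'$ is a field on the $m-1$ coordinates $\xi'$, with $O_j$ in the role of $\theta$. For $|a'|=t^+$ and $a=(q-t^+,a')$, we claim that

$$E\,\kappa_{a'}(h')\le M\kappa_a(h)+M^{-1/2},\tag{6}$$

where the expectation is over $(j,z_{<j})$ and the cell.

To prove this, take a description $\hat h$ on $\Gamma=(z_1,\dots,z_\ell)\times\Gamma'$, and let $\hat h^l$ be its layer at $z_l$. Given $\Gamma$, the variables $\Phi,O_1,\dots,O_\ell$ are functions of $\theta$. The chain rule gives

$$\sum_{l=1}^\ell I(O_l;\hat h^l\mid\Gamma,\Phi,O_{<l})\le I(\theta;\hat h\mid\Gamma).$$

Removing $z_{>l}$ from the conditioning cannot increase the $l$th term, because $z_{>l}$ is independent of $(\theta,\Gamma',z_{\le l})$. Adding $U_t(\theta,z_l)$ to the conditioning cannot increase it either, because this variable is a function of $(O_l,z_l)$.

Describe $h'$ on $\Gamma'$ by the average of $M$ conditionally independent copies of $\hat h^j$ given $(j,\Gamma',z_{\le j},\Phi,O_{\le j})$. Its expected information is at most $M\,I(\theta;\hat h\mid\Gamma)/\ell$. Under the same conditioning, the mean of $h$ on the layer is $h'$. By Jensen's inequality, the expected error per point is at most that of $\hat h$ plus $M^{-1/2}$. Since $|\Gamma|=\ell|\Gamma'|$, this proves (6).

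For each $a'$, apply (6) to the field with the smaller $\kappa_a$, and sum over $a'$. We can then fix $(j,z_{<j})$ so that, averaging over cells,

$$E\sum_{|a'|=t^+}\min\{\kappa_{a'}(f'),\kappa_{a'}(g')\}\le B:=M\kappa^*+pM^{-1/2}.\tag{7}$$

*Step 3: Refining the scheme.* Suppose $t\ge0$. Apply the induction hypothesis to $f',g'$ in every cell, labelling the values of each resulting function by $1,2,\dots$. This gives a function $\Psi$ of $(z,\Phi',O_j)$ with at most $\exp(C'L^{t+m-1})$ values. By (7),

$$\big|E\operatorname{Cov}(f',g'\mid\xi,\Phi',U_t,\Psi)\big|\le\gamma+C'B.\tag{8}$$

For $t=-1$, the same inequality holds with constant $\Psi$. Indeed, the only shape is $a'=0$, so the grid is a single point. Suppose that in some cell $f'$ has a description $\hat f$ of cost $\kappa$. Conditionally on $\xi'$, write
$$\operatorname{Cov}(f',g')=\operatorname{Cov}(f'-\hat f,g')+\operatorname{Cov}(\hat f,g').$$
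The first term has expected absolute value at most $\kappa$. The second has expected absolute value at most $\sqrt\kappa$, by Pinsker's inequality. Finally $\kappa+\sqrt\kappa\le\gamma+C'\kappa$. The argument is symmetric in $f'$ and $g'$, so (7) gives (8).

Now replace $\Phi$ by $\Phi'$, and $U_l$ by $(U_l,\Psi)$ for $t^+\le l\le q$. If $t=q$, then $\ell=1$ and $\Phi'=\Phi$. If $t<q$, the logarithm of the number of values of $\Phi'$ is at most

$$sL^{q+m}+\ell\,sL^{t+m}\le2sL^{q+m}.$$

The refinement therefore has size $2s+C'$. Its $t$th increment is exactly the expected covariance in (8). By Step 1,

$$|\Delta_t|\le5\gamma+C'B\le6\gamma+C'M\kappa^*.$$

Summing in (5) gives the bound $\delta+(q+2)C'M\kappa^*$. Both $s$ and $(q+2)C'M$ are bounded in terms of $m,q,\delta$. □

**Lemma 3.** *For every shape $a$ and integer $M\ge1$:*

*(a) A field that does not depend on $\theta$ has cost 0. If $h$ is a function of $(\theta,D(\xi))$, and $D$ takes at most $\lambda|\Gamma|$ values on every grid, then $\kappa_a(h)\le\lambda\log(M+1)+1/M$.*

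*(b) If $\phi:[0,1]^p\to[0,1]$ has $\ell^1$-Lipschitz constant at most $A$, with $A\ge1$, then $\kappa_a(\phi(h_1,\dots,h_p))\le A\sum_l\kappa_a(h_l)$.*

*(c) If $\bar h$ is the average of $h$ over some coordinates of $\xi$, then $\kappa_a(\bar h)\le M\kappa_a(h)+M^{-1/2}$.*

*Proof.* For (a), use the field itself in the first case. In the second, round it to multiples of $1/M$. Given $\Gamma$, the rounded array has at most $(M+1)^{\lambda|\Gamma|}$ values.

For (b), apply $\phi$ to descriptions drawn independently given $(\theta,\Gamma)$.

For (c), form $M$ grids from $\Gamma$ by independently redrawing the averaged coordinates. Describe $h$ on each of them, conditionally independently, and average the arrays. The redraws are independent of $\theta$, so the information is multiplied by at most $M$. The error per point increases by at most $M^{-1/2}$. □

## Appendix 3: Upper Bounds

We show that each biased distribution leaves only a short list of candidate answers. External records then select from the list.

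Fix a biased distribution and a model $P_0$ that produces it. In this section models need not be positive. Fix $\eta>0$, and put

$$L=\lceil k^\eta\rceil,\qquad q=\lfloor\rho/\eta\rfloor+1,\qquad\Lambda=2\beta^{-4m}.$$

Then $q\eta>\rho$ and $L^{q+m}=O(k^{\rho+(m+1)\eta})$.

Our fields will be bounded by constants independent of $k$, and we rescale them when applying Appendix 2. Call a field *cheap* on a shape if its description cost is $o(1)$, uniformly in $P_0$ and in the law of $\theta$. By Lemma 3, cheapness is preserved by products, by averaging over coordinates, and by ratios whose denominators are bounded away from zero.

### The list for Theorem 1

Represent $P_0$ by equations $V_j=\varphi_j(\mathbf{Pa}_j,\xi_j)$ with independent, finitely valued noises. Conditioning on an ancestral set then amounts to averaging over the noises outside it.

**Lemma 4.** *If $R=\eta a$ does not fit $\mathbf D$, then $\mathbf D$ takes $o(|\Gamma|)$ values on every grid of shape $a$. Hence every uniformly bounded field that is a function of $(\theta,\mathbf D)$ is cheap on $a$.*

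*Proof.* There are sets $\mathbf J$ and $\mathbf C$ such that $\mathbf C$ meets all directed paths from $\mathbf J$ to $\mathbf D$ and has weight $w(\mathbf C)<R(\mathbf J)$. Substitute the structural equations backward from $\mathbf D$, stopping at $\mathbf C$. This expresses $\mathbf D$ as a function of $\mathbf C$ and the noises outside $\mathbf J$. So the number of its values on the grid is $O(k^{w(\mathbf C)-R(\mathbf J)}|\Gamma|)$. Apply Lemma 3(a). □

Fix $\delta>0$. Let $\Theta$ be a finite set of models with the given biased distribution whose hybrid marginals $P_\theta^*(\mathbf x,\mathbf y)$ are pairwise more than $\delta$ apart in $\ell^1$. Draw $\theta$ uniformly from $\Theta$, and define

$$g=\prod_{V_i\text{ exposed}}r_i^\theta,\qquad f=E_0[g\mid\theta,\mathbf X,\mathbf Y]=\frac{P_\theta^*(\mathbf X,\mathbf Y)}{P_0(\mathbf X,\mathbf Y)}.$$

Both are at most $\Lambda$.

On every shape with $|a|=q$, one of these fields is cheap. To see this, let $R=\eta a$. If $R$ does not fit $\mathbf X\cup\mathbf Y$, then $f$ is cheap by Lemma 4. Otherwise, since $R(\mathbf V)>\rho$, each exposed $V_i$ falls under one of two cases.

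- $R$ does not fit $\mathbf F_i$. Then $r_i$ is cheap by Lemma 4.
- $R$ does not fit $\mathbf{Pa}_S$. Then $r$ is cheap by Lemmas 1(a) and 4, and $r_i$ is cheap by (2).

So $g$ is cheap.

Theorem 3 now gives, for large $k$, a function $\Phi$ with $\exp(O(L^{q+m}))$ values such that

$$E\operatorname{Var}(f\mid\Phi,\xi)=E\operatorname{Cov}(f,g\mid\Phi,\xi)\le\delta^2/16.$$

The equality holds because $f-E[f\mid\Phi,\xi]$ is a function of $(\theta,\mathbf X,\mathbf Y)$. By the Cauchy–Schwarz and Markov inequalities, at least half of the models in $\Theta$ have $f$ within $\delta/2$ of $E[f\mid\Phi,\xi]$ in $L^1(P_0)$. No two of these can share a value of $\Phi$. Therefore

$$\log|\Theta|=O\big(k^{\rho+(m+1)\eta}\big).\tag{9}$$

Take $\Theta$ maximal, and list the conditionals $\mu_\theta=P_\theta^*(\mathbf y\mid\mathbf x)$, defined arbitrarily off the support. Any model $P$ with the given biased distribution has its hybrid marginal within $\delta$ of some $P_\theta^*(\mathbf x,\mathbf y)$. The triangle inequality gives $d(\mu_\theta,P^*)\le\delta$. By Lemma 1, $P$ and $P^*$ have the same conditional, and $P(\mathbf x)\le\beta^{-2}\Lambda P^*(\mathbf x)$. Hence $d(\mu_\theta,P)\le\beta^{-2}\Lambda\delta$.

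### The list for Theorem 2

Let $P_1$ be $P_0$ with the mechanism of $X$ replaced by a fair coin that ignores its parents. It has the same support as $P_0$. Use its noises as $\xi$, and note that the proof of Lemma 4 still applies. Set

$$g=2\cdot\mathbf 1[X=x]\prod_{V_i\text{ causally exposed}}r_i^\theta,\qquad f=E_1[g\mid\theta,\mathbf Y].$$

The truncated factorization and Lemma 1(b) give $f(\theta,\mathbf y)=P_\theta(\mathbf y\mid do(x))/P_1(\mathbf y)$.

If $R=\eta a$ does not fit $\mathbf Y$, then $f$ is cheap. Otherwise $R(\mathbf V)>\rho$ puts each causally exposed $V_i$ in one of three cases, and we show that $r_i$ is cheap in each.

*Case 1: $R$ does not fit $\mathbf F_i$.* Apply Lemma 4.

*Case 2: $R$ does not fit $\mathbf{Pa}_S$.* Then $r$ is cheap. The weight $\omega=P_0/P_1\in[2\beta,2]$ does not depend on $\theta$. For ancestral $\mathbf A$, the field $E_0[r\mid\mathbf A]=E_1[r\omega\mid\mathbf A]/E_1[\omega\mid\mathbf A]$ is therefore cheap. Apply (2).

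*Case 3: $R$ does not fit $\mathbf{Pa}_X$, and every directed path from $V_i$ to $S$ meets $X$.* Since $X$ is binary, its family takes $o(|\Gamma|)$ values on the grid, so $r_X$ is cheap. Let $\mathbf D$ consist of $V_i$ and the variables it reaches by directed paths avoiding $X$, and let $\mathbf A=\mathbf V\setminus\mathbf D$. No member of $\mathbf D$ is a parent of $S$ or of a variable in $\mathbf A\setminus\{X\}$. From $r=\prod_jr_j$ we obtain

$$\prod_{V_j\in\mathbf D}r_j=\frac{\lambda_\theta(\mathbf A)}{r_X}$$

for some function $\lambda_\theta$. Under $P_1$, both $\mathbf A$ and $\mathbf A\cup\{V_i\}$ are ancestral. The conditional means of the left side given these sets are 1 and $r_i$, respectively. Thus

$$r_i=\frac{E_1[1/r_X\mid\mathbf A,V_i]}{E_1[1/r_X\mid\mathbf A]},$$

which is cheap.

The argument for (9) now applies with $P_\theta(\mathbf y\mid do(x))$ in place of the hybrid marginals. It gives a list of the same size that approximates every compatible causal effect within $\delta$ in $\ell^1$.

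### Selecting from the list

Let $\gamma=\varepsilon/10$. By taking $\delta$ small, we have for each realizable biased distribution $\pi$ a list $\mathcal L_\pi$ whose size obeys (9). In every model producing $\pi$, some member of this list has loss at most $\gamma$. If no variable is exposed (or causally exposed, for Theorem 2), all these models agree on the query, and one member suffices.

*Finding a list.* The set of models is compact, and both the loss and the biased distribution are continuous on it. The models in which every member of $\mathcal L_\pi$ has loss at least $2\gamma$ therefore produce a compact set of biased distributions that excludes $\pi$. The complements of these sets form an open cover of the compact set of realizable distributions, and this cover has a positive Lebesgue number. A sufficiently large biased sample estimates $\pi$ uniformly to any prescribed accuracy. With probability at least $1-\gamma$, it thus identifies a list $\mathcal L$ containing a member of loss less than $2\gamma$. This proves the statements of zero cost.

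*Completing the external records.* For Theorem 1, complete each external record $\mathbf c$ by a draw from $P(\mathbf x,\mathbf y\mid\mathbf c,S=1)$. By admissibility, the results are independent draws from $P(\mathbf x,\mathbf y)$. For Theorem 2, use (3) in the same way to obtain draws from $P(\mathbf y\mid do(x))$.

The required conditionals are estimated from a second biased sample. We have $P(\mathbf c)\le P(\mathbf c\mid S=1)/\beta$. Since $\mathbf Z$ contains no descendant of $X$, we also have $P(\mathbf z)\le P(x,\mathbf z\mid S=1)/\beta^2$. So, for fixed $n$, the law of the completed records converges to the exact one in total variation, uniformly over models, as the second sample grows. Choose it large enough to make this error at most $\gamma$.

*Choosing a member.* We use the minimum-distance method of Yatracos (1985). In the causal case, the conditioning set below is empty. For $\mu,\mu'\in\mathcal L$, let $A_{\mu\mu'}$ be the set of $(\mathbf x,\mathbf y)$ where $\mu(\mathbf y\mid\mathbf x)>\mu'(\mathbf y\mid\mathbf x)$. Choose $\hat\mu\in\mathcal L$ to minimize

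$$\max_A\Big|\frac1n\sum_{l=1}^n\big(\mathbf 1[(\mathbf x_l,\mathbf y_l)\in A]-\mu(A\mid\mathbf x_l)\big)\Big|,$$

where $A$ ranges over these sets. Let $D_\mu(A)$ be the expectation of the average shown, so that $|D_\mu(A)|\le d(\mu,P)$. Let $\Delta$ be the largest deviation of any of these averages from its expectation. Hoeffding's inequality gives $E\Delta=O\big(\sqrt{\log(2|\mathcal L|)/n}\big)$.

Let $\mu^*$ be a best member of the list, with loss $d^*$. By the choice of $\hat\mu$, we have $|D_{\hat\mu}(A)|\le d^*+2\Delta$ for all $A$. The average total variation distance between $\hat\mu$ and $\mu^*$ equals $|D_{\hat\mu}(A)-D_{\mu^*}(A)|$ at $A=A_{\hat\mu\mu^*}$. Hence $d(\hat\mu,P)\le3d^*+2\Delta$.

By (9), some $n=O(k^{\rho+(m+1)\eta})$ gives $E\Delta\le\gamma$. Including the two earlier errors, the expected loss is at most $6\gamma+2\gamma+2\gamma=\varepsilon$. Since $\eta>0$ was arbitrary, $n^*(k)\le k^{\rho+o(1)}$. Together with Appendix 1, this proves Theorems 1 and 2. □
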